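\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\allowdisplaybreaks

\begin{document}
\title{\bf False roots of the quadratic inference function in functional varying index coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized quadratic inference function estimator for dynamic gene-environment interactions is consistent if its population estimating equations have a single root. We show that topology can rule this out. Suppose that the $p\ge2$ continuous covariates are independent of the genotype, and are either drawn independently at each visit or carried forward between random renewals. Suppose also that the splines have degree $q\ge2$ and fixed symmetric interior knots, that the score is taken in the free parameters, and that the loading directions are unrestricted. For all link functions and any number of basis matrices, there are then at least $2p-1$ roots. There are at least $p^2$ if all are regular, and this number is attained. If the links are nonconstant splines and the penalty is $O(1/N)$, the global minimizer is always inconsistent. Larger vanishing penalties fail on an open set of true parameters. Without a penalty, one regular false root limits the asymptotic probability of recovering the loadings to $1/2$. In an example with uniform covariates this probability is exponentially small in $p$. Finally, for arbitrarily dependent covariates, the exchangeable basis and polynomial links of degree at most $q$, almost every design has a single root if and only if $p\le2q$.
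\end{abstract}

\section{Introduction}
The effect of a gene on a trait may depend on several exposures at once. Varying index coefficient models describe this dependence through unknown functions of linear combinations of the exposures (Ma and Song, 2015; Liu et al., 2016). For longitudinal traits, Zhang et al. (2022) introduced the functional varying index coefficient model (FVICM)
\begin{equation}\label{fvicm}
Y_{ij}=m_0(\beta_0^TX_{ij})+m_1(\beta_1^TX_{ij})G_i+\varepsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,n .
\end{equation}
Here $G_i$ is a genotype, $X_{ij}\in\mathbb R^p$ holds the exposures at visit $j$, and $m_0,m_1$ are unknown links. The unit loading vectors $\beta_0,\beta_1$ determine which mixtures of exposures matter.

Their estimator minimizes a penalized quadratic inference function (QIF). The QIF is due to Qu et al. (2000). It was applied to varying coefficient models by Qu and Li (2006) and to single-index models by Bai et al. (2009); see also Pilla and Loader (2005). Zhang et al. prove consistency and asymptotic normality with fixed knots. Both theorems use their condition (A3), that the population estimating equations have only one root in the parameter set. The condition looks mild, because the model is identifiable and the QIF has about twice as many equations as parameters.

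It is known that such a condition can fail. First-order conditions can have extra solutions (Newey and McFadden, 1994; Small et al., 2000). Closest to our work, Dom\'inguez and Lobato (2004) gave nonlinear regressions in which the optimal instruments fail to identify the parameter for particular covariate distributions. Morse theory was used by M\"akel\"ainen et al. (1981) in the opposite direction, to prove uniqueness of likelihood roots. We know of no earlier result that forces false QIF roots throughout a class of designs, or that bounds how often the QIF selects the true one.

Our first goal is to determine how far the consistency theorem extends without (A3). In a class of designs that includes independent visits, we show that (A3) fails for every pair of links unless the loading directions are restricted in advance. We give a sharp lower bound on the number of roots when all are regular, and upper bounds on the probability of selecting the true root. Our second goal is to find out whether more general dependence among the covariates restores identification. For polynomial links and the exchangeable basis, the answer changes at an exact value of $p$.

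Section 2 defines the estimator and Section 3 states the results. Section 4 considers their practical meaning, and Section 5 is a discussion. Conditions and proofs are in the Appendix.

\section{Quadratic inference function and its roots}
We allow $L\ge1$ indices, with mean function
\[
\mu^0(x,\bm G)=\sum_{l=0}^{L-1}m_l(\beta_l^Tx)G_l,\qquad \bm G=(G_0,\dots,G_{L-1})^T,\quad G_0=1,\quad \Gamma=E\bm G\bm G^T .
\]
Model (\ref{fvicm}) has $L=2$ and $\bm G=(1,G)^T$. The single-index model has $L=1$. Throughout, $p\ge2$ and $n\ge2$ are fixed as $N\to\infty$.

Let $B(u)=(1,u,\dots,u^q,(u-\kappa_1)_+^q,\dots,(u-\kappa_K)_+^q)^T$, where $q\ge2$ and the $K\ge0$ distinct knots are fixed and symmetric about zero. The working mean is
\[
\mu_\theta(x,\bm G)=\sum_l B(\beta_l^Tx)^T\gamma_l\,G_l,\qquad \theta=(\beta,\gamma),\quad |\beta_l|=1 .
\]
Changing the sign of $\beta_l$ and reflecting its link leaves $\mu_\theta$ unchanged, and we identify such parameters. The loadings therefore range over the product of projective spaces $(\mathbb{RP}^{p-1})^L$. With $J=q+K$, there are $k=L(p+J)$ free parameters.

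Let $\bm\mu_i$ be the vector of working means of subject $i$, and $\dot{\bm\mu}_i$ its $n\times k$ derivative in the free parameters. Let $M_1=I,M_2,\dots,M_h$ be linearly independent symmetric matrices. The \emph{exchangeable basis} has $h=2$ and $M_2=\bm1\bm1^T-I$. With a constant working variance, which cancels, the QIF is
\[
Q_N(\theta)=N\bar g_N^T\bar C_N^{+}\bar g_N,\qquad
g_i(\theta)=\big(\dot{\bm\mu}_i^TM_a(\bm Y_i-\bm\mu_i)\big)_{a=1}^h ,
\]
where $\bar g_N$ and $\bar C_N$ are the averages of $g_i$ and $g_ig_i^T$. We use the Moore--Penrose inverse (Pilla, 2005), since the exchangeable basis duplicates the intercept equations. The value of $Q_N$ depends only on the span of the components of $g_i$, and hence not on the chart used for the loadings.

Zhang et al. first display the derivative in all $p$ coordinates of each loading, and pass to free parameters for their theory. Our definition matches their count of $hk$ equations for $k$ parameters. Keeping the radial derivative as a further instrument leaves $Q_N$ unchanged when $K=0$. We make no claim about that variant when $K\ge1$.

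Let $\pen(\theta)$ be the sum of squares of the knot coefficients, which is invariant under reflection. The estimator is
\[
\hat\theta\in\arg\min_{\theta\in\Omega}\{N^{-1}Q_N(\theta)+\lambda_N\pen(\theta)\},\qquad 0\le\lambda_N\to0 .
\]
The tuning parameter may depend on the data, in which case its limits are in probability. When $K=0$ there is no penalty and we put $\lambda_N=0$.

A \emph{root} is a solution of $Eg_i(\theta)=0$. It is \emph{regular} if its links are all nonconstant and the Jacobian of $Eg_i$ there has rank $k$. When $\mu^0=\mu_{\theta_0}$, every root other than $\theta_0$ is \emph{false}. The roots form a compact set. We take $\Omega$ to be compact with all roots in its interior, as happens when the loadings are unrestricted and the spline coefficients have a large enough bound.

\section{Asymptotic properties}
\subsection{Number of roots}
Conditions (C1)--(C5) are listed in the Appendix. The first two require independence of covariates, genotype and errors, finite moments, and a covariate density whose convex support surrounds the knots. The main restriction is (C3): the covariates at two visits are a mixture of two identical draws and two independent draws. This covers independent visits and time-invariant covariates. It also covers exposures that are retained with probability $\rho$ and otherwise redrawn, which have autocorrelation $\rho^{|j-j'|}$.

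\begin{theorem}\label{t1}
Under (C1)--(C3), for any links and any basis matrices, there are at least $L(p-1)+1$ roots, no two of which have the same tuple of loadings. If all roots are regular, there are at least $p^L$.
\end{theorem}

For the FVICM with three exposures these numbers are five and nine. The links need not be splines here.

\subsection{Probability of selecting the true root}
We now add (C4) and (C5). They require that all visits can be fresh draws, that some basis matrix is not diagonal, and that the true links are nonconstant splines. Write $\beta_l^0$ for the true loadings, and define
\[
\pi=\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}P\Big(\max_l\min_{\pm}|\hat\beta_l\pm\beta_l^0|<\eta\Big).
\]
Consistency of the loadings requires $\pi=1$. Call a false root $\theta_1$ \emph{smoother} if $\pen(\theta_1)<\pen(\theta_0)$.

\begin{theorem}\label{t2}
Suppose (C1)--(C5) hold. Let $\theta_1$ be any false root; one exists by Theorem \ref{t1}.
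\begin{itemize}
\item[(a)] If $N\lambda_N$ is bounded by a constant, or if $\theta_1$ is smoother, then $\pi<1$.
\item[(b)] If $\theta_1$ is regular, and either $N\lambda_N\to0$ or $\theta_1$ is smoother, then $\pi\le1/2$.
\item[(c)] If $\theta_1$ is smoother and $N\lambda_N\to\infty$, then $\pi=0$.
\item[(d)] If $K\ge1$, then for each design a smoother false root exists for all $\theta_0$ in a nonempty open set.
\end{itemize}
\end{theorem}

Part (a) needs no regularity at the false root. By (a) and (d), no rule for choosing $\lambda_N\to0$ gives consistency at all true parameters, for any design satisfying the conditions.

The proofs of (a)--(c) use only that $\theta_0$ and $\theta_1$ are interior to $\Omega$. In particular, they apply to large compact subsets of the chart $\{\beta_{l1}>0\text{ for all }l\}$ used by Zhang et al. whenever both points lie in that chart. For given $\theta_0$ and $\theta_1$, this holds for almost every orientation of the coordinate axes.

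The next result shows that the bounds $p^L$ and $1/2$ are attained, and that $\pi$ can be far below $1/2$.

\begin{theorem}\label{t3}
Take $q=2$, $K=0$, independent visits and the exchangeable basis, and assume (C1).
\begin{itemize}
\item[(a)] Let $\Gamma=I$, as for a standardized genotype. For all $p\ge2$, $L\ge1$ and $\eta>0$, there are a covariate law and a true parameter satisfying (C2)--(C5) with exactly $p^L$ roots, all regular, and $|\pi-p^{-L}|<\eta$. For $L=1$ and $p=2$, this example has $\pi=1/2$.
\item[(b)] In model (\ref{fvicm}), let $G\in\{0,1,2\}$ be nondegenerate, let $p$ be even, and let $X_{ij}$ be uniform on $[-\sqrt3,\sqrt3]^p$. Let $m_0(u)=m_1(u)=u^2$ and $\beta_0^0=\beta_1^0=\bm1/\sqrt p$. There are at least $\frac12\binom p{p/2}$ regular false roots with loadings orthogonal to the true ones. Moreover $\pi\le Ce^{-cp}$ for absolute constants $c,C>0$.
\end{itemize}
\end{theorem}

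The roots in (b) all lie in the chart above. The bound remains true if $\Omega$ consists only of small neighborhoods of them and of $\theta_0$, so it does not come from singular points of the model.

\subsection{General covariate processes}
We now drop (C3) and the independence of genes and environment. Consider model (\ref{fvicm}) with three genotypes of fixed positive probabilities, errors as in (C1), and the exchangeable basis. A \emph{design} is a triple $f=(f_0,f_1,f_2)$ of positive densities on $\mathbb R^{pn}$ with all moments finite, where $f_g$ is the law of the covariate trajectory given $G=g$. When $K=0$, the roots depend on $f$ only through its moments of orders $1,\dots,2q$. These moment vectors form an open set $\mathcal M$ in a Euclidean space.

\begin{theorem}\label{t4}
In this setting, fix any $\theta_0$ with nonconstant links.
\begin{itemize}
\item[(a)] If $K=0$ and $p\le2q$, then for Lebesgue almost every moment vector in $\mathcal M$ the only root is $\theta_0$, and $\hat\theta$ is consistent.
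\item[(b)] If $K\ge0$ and $p>2(q+K)$, there are a design $f^*$ and $\eta>0$ such that every design with
\[
\sum_g\int(1+|x|)^{2q}\,|f_g-f_g^*|\,dx<\eta
\]
has a false root with constant links, and has $\pi\le1/2$ for every choice of $\lambda_N\to0$. For $K=0$, these designs cover a nonempty open subset of $\mathcal M$.
\end{itemize}
\end{theorem}

\section{Practical implications}
\subsection{A false root in a published simulation design}
Zhang et al. simulate independent uniform covariates on $[0,1]^3$, with true loadings proportional to $(\sqrt5,2,2)$ and $(1,1,1)$. Exchanging $x_2$ and $x_3$ preserves both the covariate law and the mean. Set both working loadings equal to $s=(0,1,-1)^T/\sqrt2$. Take knots evenly spaced over the range of $u=s^Tx$, and fit the links by population least squares.

By uniqueness of the projection, the fitted links $a_l$ are even and the residual is invariant under the exchange. Each loading derivative $G_la_l'(u)v^Tx$, with $v\perp s$, changes sign under it and is thus orthogonal to the residual. By identity (\ref{key}) below, this point is an exact root, although $s$ is orthogonal to both true loadings. It lies on the boundary of their chart, and inside it if the second covariate is listed first. This does not conflict with their reported results, which come from a local iteration.

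\subsection{Choice among roots}
The QIF goodness-of-fit statistic cannot recognize a regular false root. By Lemma \ref{l2}, the local minimum of $Q_N$ there has the same chi-square limit as at $\theta_0$. Starting the algorithm at many points and keeping the smallest QIF is therefore unsafe.

The residual sum of squares does distinguish the roots, because its population version is minimized only at $\theta_0$. One should locate the solution by least squares and use the QIF only for local refinement.

\section{Discussion}
Under (C3), additional basis matrices can improve efficiency but remove no roots. The equations reduce to the gradient of the least squares risk, and the topology of the loading space forces that risk to have other critical points. The QIF gives each regular critical point the same limiting distribution as the true minimum. In these designs, condition (A3) of Zhang et al. amounts to prior knowledge that excludes all the other critical points.

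We have not shown that the count $L(p-1)+1$ is attained when degenerate roots are allowed. The constant $1/2$ is attained in the single-index model, and the best constant for two indices may be smaller. Theorem \ref{t4}(a) is proved only without knots. The roots in Theorem \ref{t4}(b), unlike those in Theorem \ref{t3}, can be excluded by bounding the links away from constants.

\section*{Appendix: Proofs}
We use the following conditions. Subjects are independent and identically distributed, and the subject index is omitted.
\begin{description}
\item[(C1)] The trajectory $(X_1,\dots,X_n)$, the vector $\bm G$ and the error $\bm\varepsilon$ are independent. The vector $\bm G$ is bounded and $\Gamma$ is nonsingular. The error has mean zero and a finite nonsingular covariance $\Sigma$. The true mean is square integrable.
\item[(C2)] The $X_j$ have a common law $\nu$ with all moments finite. Its density is positive on an open convex set and zero elsewhere. If $K\ge1$, this set contains the closed ball of radius $\max_t|\kappa_t|$ about the origin.
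\item[(C3)] The pair $(X_j,X_{j'})$ has law $\rho_{jj'}\,\mathrm{Law}(X_1,X_1)+(1-\rho_{jj'})\,\nu\otimes\nu$, where $\rho_{jj'}\in[0,1]$ and $\rho_{jj}=1$.
\item[(C4)] The product $\nu^{\otimes n}$ is absolutely continuous with respect to the law of the trajectory. Also $h\ge2$ and $M_2$ is not diagonal.
\item[(C5)] $\mu^0=\mu_{\theta_0}$ for a parameter $\theta_0$ whose links are all nonconstant.
\end{description}

For a function $\phi(x,\bm G)$, let $\bm\phi=(\phi(X_j,\bm G))_{j\le n}$, $\bar\phi=\int\phi\,d\nu$ and $\tilde\phi=\phi-\bar\phi$. Put $\langle\phi,\psi\rangle=n^{-1}E\bm\phi^T\bm\psi$, with norm $\|\cdot\|$. Let $\Delta_\theta=\mu^0-\mu_\theta$ and $R(\theta)=\|\Delta_\theta\|^2$.

Let $\cT_\theta$ be the span of the $k$ derivatives of $\mu_\theta$. If $a_l$ are the links of $\theta$, its elements are
\[
\sum_lG_l\{c_l(\beta_l^Tx)+a_l'(\beta_l^Tx)v_l^Tx\},\qquad c_l\text{ a spline},\quad v_l\perp\beta_l .
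\]
Since $\Gamma$ is nonsingular, such a function vanishes only if each brace does. Differentiating a vanishing brace along $v_l$ gives $a_l'|v_l|^2=0$. Hence the $k$ derivatives are linearly independent when all links are nonconstant. The derivatives in $\gamma$ are always linearly independent, because the knots are interior to the range of every index.

It follows that $R(\beta,\cdot)$ has a unique critical point, its minimizer $\gamma(\beta)$, which is continuous in $\beta$. The first block of $Eg$ is $-(n/2)\nabla R$. So all roots lie on the graph of $\gamma(\cdot)$ and form a compact set.

Under (C5), comparing gradients in $x$ shows that $\Delta_\theta=0$ only for $\theta=\theta_0$. Also $\theta_0$ is regular, because the first block of the Jacobian there is $-E\dot{\bm\mu}^T\dot{\bm\mu}$. All these facts hold in the setting of Theorem \ref{t4} as well, since its designs have the same null sets as an independent normal design.

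\begin{lemma}\label{l1}
Under (C1)--(C3), the roots are exactly the critical points of $R$. At a root, the Jacobian of $Eg$ has rank $k$ if and only if $\nabla^2R$ is nonsingular.
\end{lemma}

\begin{proof}
First, $R$ is $C^2$. Indeed, the integrand of $\nabla R$ is locally Lipschitz in $\theta$ with an integrable constant. It is continuously differentiable at $\theta$ unless some index equals a knot, an event of probability zero. Dominated convergence applies.

By (C1) and (C3), $E\phi(X_j,\bm G)\Delta_\theta(X_{j'},\bm G)=\rho_{jj'}\langle\tilde\phi,\Delta_\theta\rangle+\langle\bar\phi,\Delta_\theta\rangle$. Thus, for every matrix $M$,
\begin{equation}\label{key}
E\,\bm\phi^TM(\bm Y-\bm\mu_\theta)=\Big(\sum_{j,j'}M_{jj'}\rho_{jj'}\Big)\langle\tilde\phi,\Delta_\theta\rangle+(\bm1^TM\bm1)\langle\bar\phi,\Delta_\theta\rangle .
\end{equation}
If $\phi\in\cT_\theta$, then $\bar\phi$ is a linear combination of the $G_l$, which are the derivatives in the intercepts. So $\bar\phi$ and $\tilde\phi$ belong to $\cT_\theta$. Therefore $Eg(\theta)=A(\theta)\nabla R(\theta)$ for a continuous matrix $A(\theta)$ with first block $-(n/2)I$. At a root the Jacobian is $A\nabla^2R$, and both claims follow.
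\end{proof}

\noindent\textit{Proof of Theorem \ref{t1}:}
The profile risk $R_*(\beta)=R(\beta,\gamma(\beta))$ is $C^2$. The knots are symmetric, so $R_*$ is a function on the closed manifold $(\mathbb{RP}^{p-1})^L$. By Lemma \ref{l1}, its critical points correspond one to one with the roots. Its Hessian at a critical point is the Schur complement of the positive definite $\gamma$ block of $\nabla^2R$. Regular roots thus give nondegenerate critical points.

We use two classical facts about a $C^2$ function on a closed manifold. It has more critical points than the cup length of the manifold (Lusternik--Schnirelmann; see Cornea et al., 2003, Chapter 1). If all its critical points are nondegenerate, their number is at least the sum of the Betti numbers over any field (Milnor, 1963, Section 5). The second fact passes from smooth to $C^2$ functions by approximation in $C^2$.

The mod 2 cohomology ring of $(\mathbb{RP}^{p-1})^L$ is $\mathbb F_2[w_1,\dots,w_L]/(w_1^p,\dots,w_L^p)$. It has cup length $L(p-1)$ and dimension $p^L$. \qed

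\medskip
Let $W$ be the centered Gaussian process indexed by mean zero, square integrable functions of one subject's data, with $EW(e)W(e')=Eee'$. For a subspace $V$ with finite orthonormal basis $(e_t)$, put $\chi^2(V)=\sum_tW(e_t)^2$.

At a root $\theta$, let $\cA_\theta$ be the span of the components of $g(\theta)$. At a regular root with Jacobian $H$, let $V_\theta=\{c^Tg(\theta):c^TH=0\}$.

\begin{lemma}\label{l2}
Assume (C1)--(C5) or the setting of Theorem \ref{t4}.
\begin{itemize}
\item[(i)] The dimension $d$ of $V_\theta$ is the same at all regular roots. For the exchangeable basis, $d=k-L$.
\item[(ii)] At every root, $Q_N(\theta)\to\chi^2(\cA_\theta)$ in distribution. At a regular root, $\min_{U_\theta}Q_N\to\chi^2(V_\theta)$ for every small enough compact neighborhood $U_\theta$. These limits hold jointly over finitely many roots.
\item[(iii)] The distance from $\hat\theta$ to the set of roots tends to zero in probability. Also $\pi=\limsup_NP(\hat\theta\in U_{\theta_0})$ for small enough $U_{\theta_0}$.
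\end{itemize}
\end{lemma}

\begin{proof}
(i) A linear combination of the components of $g$ has the form $\bm\xi^T(\bm Y-\bm\mu_\theta)$, with $\bm\xi=\sum_aM_a\bm\phi_a$ and $\phi_a\in\cT_\theta$. Its conditional variance is $\bm\xi^T\Sigma\bm\xi$, so it vanishes only if $\bm\xi=0$ almost surely. Then $\bm\xi=0$ also when the visits are independent with law $\nu$ and independent of $\bm G$. Here $\nu$ is standard normal in the setting of Theorem \ref{t4}. Under this product law,
\[
E|\bm\xi|^2=\sum_{a,a'}\tr(M_aM_{a'})\,E\tilde\phi_a\tilde\phi_{a'}+E\Big|\sum_a\bar\phi_aM_a\bm1\Big|^2 .
\]
The $M_a$ are linearly independent, so every $\tilde\phi_a$ is zero. When the links are nonconstant, the only relations are therefore those among the vectors $G_lM_a\bm1$, and these do not depend on $\theta$.

Delete a fixed set of redundant intercept components. The remaining $r=h(k-L)+L\dim\spn\{M_a\bm1\}$ components have a nonsingular second moment matrix $C(\theta)$. Hence $d=r-k$.

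(ii) The first limit follows from the central limit theorem, applied to a basis of $\cA_\theta$. For the second we follow the usual argument for overidentifying restrictions (Hansen, 1982), using the $r$ retained components. On $U_\theta$, the function $g$ is Lipschitz with a square integrable constant. So $\bar C_N\to C$ uniformly, and $\sqrt N(\bar g_N-Eg)$ is uniformly bounded in probability and stochastically equicontinuous (van der Vaart, 1998, Examples 19.7 and 19.8).

Since $H$ has rank $k$, we have $|Eg(\theta')|\ge c|\theta'-\theta|$ on a small $U_\theta$. The local minimizer is thus within $O_P(N^{-1/2})$ of $\theta$, and
\[
\min_{U_\theta}Q_N=\min_{t\in\mathbb R^k}\big|C(\theta)^{-1/2}\{\sqrt N\bar g_N(\theta)+Ht\}\big|^2+o_P(1).
\]
The minimum on the right is the sum of squares of the normalized sample sums of an orthonormal basis of $V_\theta$. The multivariate central limit theorem gives the joint limits.

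(iii) We have $Q_N=\sup_c\sum_i\{2c^Tg_i-(c^Tg_i)^2\}$. So $Q_N$ is lower semicontinuous, and a minimizer exists. Comparison with $\theta_0$ gives $Q_N(\hat\theta)/N\to0$. Since $\bar g_N$ lies in the range of $\bar C_N$, we have $|\bar g_N|^2\le\tr(\bar C_N)Q_N/N$. The uniform law of large numbers, in finitely many charts, now gives $Eg(\theta)|_{\theta=\hat\theta}\to0$. Compactness proves the first claim.

Finally, $\theta_0$ is an isolated root and all roots lie on the graph of $\gamma(\cdot)$. So no other root has loadings close to the true ones, which proves the second claim.
\end{proof}

\begin{lemma}\label{l3}
Assume (C1)--(C5). Let $M=M_2-cI$, where $c$ is chosen so that $\sum_{j,j'}M_{jj'}\rho_{jj'}=0$. At every regular root,
\begin{equation}\label{V}
V_\theta\supset\{\bm\phi^TM(\bm\varepsilon+\bm\Delta_\theta):\phi\in\cT_\theta,\ \bar\phi=0\}.
\end{equation}
For independent visits and the exchangeable basis, $M=M_2$ and equality holds. Moreover, $V_{\theta_0}\not\subset\cA_{\theta_1}$ for every false root $\theta_1$.
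\end{lemma}

\begin{proof}
At any root, $\bar\Delta_\theta$ is linear in $\bm G$ and orthogonal to $\bm G$, so it is zero. Write $\phi$ as a fixed linear combination of the derivatives of $\mu_\theta$, and let $\phi_{\theta'}$ be the same combination at $\theta'$. By (\ref{key}), the corresponding moment at $\theta'$ equals $(\bm1^TM\bm1)\langle\bar\phi_{\theta'},\bar\Delta_{\theta'}\rangle$. Both factors are $O(|\theta'-\theta|)$, so the derivative at $\theta$ vanishes. This proves (\ref{V}). In the stated special case, both sides have dimension $k-L$.

Now take $\phi=(\beta_0^0)^T(x-EX_1)$, so that $\bm\phi^TM\bm\varepsilon\in V_{\theta_0}$. Suppose that this equals some $\bm\xi^T(\bm\varepsilon+\bm\Delta)\in\cA_{\theta_1}$, where $\Delta=\Delta_{\theta_1}$. The conditional variance of the difference gives $\bm\xi=M\bm\phi$. Hence $\bm\phi^TM\bm\Delta=0$ almost surely, and by (C4) this also holds for independent visits.

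Choose $j\ne j'$ with $M_{jj'}\ne0$. Given $\bm G$, the Hoeffding component of $\bm\phi^TM\bm\Delta$ for these two visits is
\[
M_{jj'}\{\phi(X_j)\Delta(X_{j'},\bm G)+\Delta(X_j,\bm G)\phi(X_{j'})\}.
\]
Its second moment is at least $2M_{jj'}^2\|\phi\|^2\|\Delta\|^2>0$, a contradiction.
\end{proof}

\begin{lemma}\label{l4}
If $V\not\subset V'$, then $\chi^2(V)-\chi^2(V')$ exceeds any given constant with positive probability. If also $\dim V=\dim V'$, this difference is positive with probability $1/2$ and negative with probability $1/2$.
\end{lemma}

\begin{proof}
The difference is the quadratic form of $P_V-P_{V'}$ in a standard normal vector on $V+V'$, where $P_V$ is the orthogonal projection. The form is positive at any element of $V\setminus V'$. This proves the first claim and shows that the difference is almost surely nonzero.

For equal dimensions, use bases of principal vectors. Then $\chi^2(V)=\sum_tZ_t^2$ and $\chi^2(V')=\sum_tZ_t'^2$, where the $(Z_t,Z_t')$ are independent normal pairs with standard marginals. Their correlations are the cosines of the principal angles. Each pair is exchangeable, so the difference is symmetric.
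\end{proof}

\noindent\textit{Proof of Theorem \ref{t2}:}
Write $U_0=U_{\theta_0}$, and let $U_1$ be a small compact neighborhood of $\theta_1$. If $\theta_1$ is smoother, choose them so that $\min_{U_0}\pen-\max_{U_1}\pen=\eta>0$.

(a) Under either hypothesis, $\hat\theta\in U_0$ implies $\min_{U_0}Q_N\le Q_N(\theta_1)+c$ for a constant $c$. Lemma \ref{l2} and the portmanteau theorem give
\[
\pi\le P\{\chi^2(V_{\theta_0})-\chi^2(\cA_{\theta_1})\le c\}.
\]
This is less than one by Lemmas \ref{l3} and \ref{l4}.

(b) Now $\hat\theta\in U_0$ implies $\min_{U_0}Q_N\le\min_{U_1}Q_N+o_P(1)$. Hence $\pi\le P\{\chi^2(V_{\theta_0})\le\chi^2(V_{\theta_1})\}$. The two spaces have equal dimension by Lemma \ref{l2} and differ by Lemma \ref{l3}. The probability is therefore $1/2$.

(c) Here $\hat\theta\in U_0$ implies $\eta N\lambda_N\le Q_N(\theta_1)$, and the right side is $O_P(1)$.

(d) The norm $\|\mu_\theta\|$ tends to infinity with $|\gamma|$, uniformly in $\beta$. It therefore has a minimizer $\theta^*$ on the nonempty closed set $\{\pen\ge1\}$. For a true parameter $\theta$, let $S(\theta)$ be the set of roots whose loadings maximize $R_*$. This set is nonempty. By continuity and compactness of the loading space, $S$ is locally bounded and has a closed graph.

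Let $\theta^*$ be the true parameter. One of its links is nonconstant, so $\max R_*>0$. Every $\theta_1\in S(\theta^*)$ is a least squares projection, and hence
\[
\|\mu_{\theta_1}\|^2=\|\mu_{\theta^*}\|^2-\max R_*<\|\mu_{\theta^*}\|^2 .
\]
By the choice of $\theta^*$, this forces $\pen(\theta_1)<1\le\pen(\theta^*)$. The closed graph property then gives $\pen(\theta_1)<\pen(\theta)$ for all $\theta$ near $\theta^*$ and all $\theta_1\in S(\theta)$. Parameters with nonconstant links are open and dense, which completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{t3}:}
Write $x=(x_1,\dots,x_p)^T$ for a covariate vector at one visit.

(a) Start with a spherical density that is bounded above and below on a ball, is zero outside it, and has $Exx^T=I$ and $Ex_1^2x_2^2=\zeta>1$. A rescaled mixture of uniform laws on two concentric balls will do. The Gram matrix of the monomials on the ball is nonsingular. For small $\tau>0$, we can therefore add $\tau$ times an even polynomial to the density so that
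\[
Ex_1^2x_t^2=\zeta+\tau t\qquad(2\le t\le p),
\]
while the other moments of order at most four are unchanged. Let every true loading be $e_1$ and every true link be $\alpha u^2$, with $\alpha>0$.

Since $\Gamma=I$ and odd moments vanish, $R_*=\mathrm{const}-\alpha^2\sum_lF(\beta_l)$, where
\[
F(b)=\frac{\mathrm{Cov}\{(b^Tx)^2,x_1^2\}^2}{\mathrm{Var}\{(b^Tx)^2\}}
=\frac{\{\zeta-1+2\zeta z+\tau(1-z)y\}^2}{3\zeta-1+6\tau z(1-z)y}.
\]
Here $z=b_1^2$ and $y=\sum_{t\ge2}tb_t^2/(1-z)\in[2,p]$. For small $\tau$, we have $\partial F/\partial z>0$ on $[0,1]\times[2,p]$. Thus there is no critical point with $0<z<1$. The point $z=1$ is the true loading and is nondegenerate.

On $z=0$ we have $\partial F/\partial y>0$. The critical points there are those of the Rayleigh quotient $y$, namely $e_2,\dots,e_p$. They are nondegenerate within $\{b_1=0\}$. The second derivative in $b_1$ is $2\,\partial F/\partial z>0$, and the mixed derivatives vanish by evenness. The covariance in the numerator is positive, so no fitted link is constant. There are therefore exactly $p^L$ roots, all regular.

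By Lemmas \ref{l2}--\ref{l4},
\[
\pi=P\Big\{\chi^2(V_{\theta_0})<\min_{\theta\text{ false}}\chi^2(V_\theta)\Big\},
\]
which is $1/2$ when there are two roots. At the root with loadings $(e_{t_l})_l$, the centered part of $\cT_\theta$ is $\sum_lG_l\mathcal H_{t_l}$, where $\mathcal H_t=\spn\{x_t,\ x_t^2-1,\ x_tx_{t'}\ (t'\ne t)\}$.

Let $\alpha,\tau\to0$. By (\ref{V}), the Gram matrices of the spaces $V_\theta$ converge to those obtained with $\Delta_\theta=0$ and the spherical law. So the variables $\chi^2(V_\theta)$ converge jointly to sums $\sum_lS_{l,t_l}$. The vectors $(S_{l,t})_{t\le p}$ are independent over $l$, because $\Gamma=I$. Each is exchangeable by spherical symmetry and has no ties by Lemma \ref{l4}. Thus $\pi\to p^{-L}$.

(b) \emph{The roots.} The coordinates have variance one and fourth cumulant $\omega=-6/5$. Let $(\cdot,\cdot)$ be the inner product of $L^2(\nu)$, and put $f_{v,w}=(v^Tx)(w^Tx)-v^Tw$. Then
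\begin{equation}\label{quad}
(f_{v,w},f_{v',w'})=(v^Tv')(w^Tw')+(v^Tw')(w^Tv')+\omega\sum_tv_tw_tv_t'w_t' .
\end{equation}
These functions are orthogonal to all affine functions. Let $b=\bm1/\sqrt p$, and let $\mathcal B$ be the set of $s\in\{\pm p^{-1/2}\}^p$ with $s^Tb=0$. For $s\in\mathcal B$, put
\[
a=\frac{\omega}{2p+\omega}\in(-1,0),\qquad \delta_s=f_{b,b}-af_{s,s},\qquad \mathcal H_s=\spn\{s^Tx,\ f_{s,v}:v\in\mathbb R^p\}.
\]
By (\ref{quad}), $\delta_s\perp\mathcal H_s$. Hence the parameter with both loadings equal to $s$ and both links equal to $1+a(u^2-1)$ is a root. Its residual is $\Delta_s=(1+G)\delta_s$. Up to sign, there are $\frac12\binom p{p/2}$ such roots.

\emph{Regularity.} Write $\beta_l=(1-|v_l|^2)^{1/2}s+v_l$, with $v_l\perp s$. Then
\[
f_{\beta_l,\beta_l}=(1-|v_l|^2)f_{s,s}+2f_{s,v_l}+f_{v_l,v_l}+O(|v_l|^3).
\]
For $v,v'\perp s$, formula (\ref{quad}) gives
\[
(f_{s,s},f_{s,v})=0,\quad (f_{s,v},f_{s,v'})=(1+\omega/p)v^Tv',\quad (\delta_s,f_{v,v})=2(b^Tv)^2+2a|v|^2 .
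\]
So the Hessian of $R$ has no cross terms between loadings and link coefficients. Its coefficient block is positive definite. With $\Lambda=\mathrm{diag}(\Gamma\bm1)$, the quadratic term in the loadings is
\[
4a^2(1+\omega/p)\sum_{l,l'}\Gamma_{ll'}v_l^Tv_{l'}-4\sum_l\Lambda_{ll}\{a(b^Tv_l)^2+a^2|v_l|^2\}.
\]
This splits into components along $b$ and orthogonal to $b$. The first part is positive definite, because $1+\omega/p>0$ and $a+a^2<0$. The second has matrix $4a^2\{(1+\omega/p)\Gamma-\Lambda\}$. It is negative definite, because $\omega<0$ and $\Lambda-\Gamma=EG\,(1,-1)^T(1,-1)$ is positive semidefinite. Every one of these roots is therefore regular.

\emph{Overlaps.} By Lemma \ref{l3}, the space $V_s$ at such a root consists of the variables $U_s(\phi)=\bm\phi^TM_2(\bm\varepsilon+\bm\Delta_s)$, with $\phi\in\mathcal H_s+G\mathcal H_s$. Its dimension is $d=2p+2$. By independence of the visits,
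\begin{align*}
E\{U_s(\phi)U_{s'}(\phi')\mid G\}={}&\{\tr(M_2\Sigma M_2)+n(n-1)(\Delta_s,\Delta_{s'})\}(\phi,\phi')\\
&+n(n-1)(\phi,\Delta_{s'})(\phi',\Delta_s).
\end{align*}
For $s=s'$ the last term is zero, and the brace is a positive number $w(G)$ that does not depend on $s$. For general $s,s'$, the brace is at most $w(G)$ in absolute value.

Restrict $\phi$ to the functions $f_{s,v_0}+Gf_{s,v_1}$ with $v_0,v_1\perp s,s'$. This subspace has codimension at most six. For $v\perp s,s'$ and any $v'$, formula (\ref{quad}) gives
\[
(f_{s,v},\delta_{s'})=0,\qquad |(f_{s,v},f_{s',v'})|\le(|s^Ts'|+|\omega|/p)|v||v'| .
\]
Also $(f_{s,v},f_{s,v})\ge0.4|v|^2$ for every $v$, and likewise for $s'$. By the Cauchy--Schwarz inequality with weight $w(G)$, the correlation of a restricted $U_s(\phi)$ with any element of $V_{s'}$ is at most $2.5|s^Ts'|+3/p$ in absolute value. The cosines $c_t$ of the principal angles between $V_s$ and $V_{s'}$ therefore satisfy
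\begin{equation}\label{overlap}
\sum_tc_t^2=\tr(P_{V_s}P_{V_{s'}})\le6+d(2.5|s^Ts'|+3/p)^2\le50\{1+p(s^Ts')^2\}.
\end{equation}

\emph{The minimum.} We combine a second moment bound with concentration, a device used by Frieze (1990). For independent uniform $s,s'\in\mathcal B$, the inequality of Hoeffding (1963) for sampling without replacement gives $P\{p(s^Ts')^2\ge y\}\le2e^{-y/4}$. Hence $E\exp\{p(s^Ts')^2/8\}\le3$.

Put $\tau=1/20$ and $Z=|\mathcal B|^{-1}\sum_s\exp\{-\tau\chi^2(V_s)/2\}$. Then $EZ=(1+\tau)^{-d/2}$. The representation in the proof of Lemma \ref{l4} gives
\[
Ee^{-\tau\{\chi^2(V_s)+\chi^2(V_{s'})\}/2}=\prod_t\{(1+\tau)^2-\tau^2c_t^2\}^{-1/2}\le(1+\tau)^{-d}\exp\Big(\tau^2\sum_tc_t^2\Big).
\]
By (\ref{overlap}), $EZ^2\le3e^{1/8}(EZ)^2\le4(EZ)^2$. The Paley--Zygmund inequality gives $P(Z\ge EZ/2)\ge1/16$. On this event,
\[
\min_s\chi^2(V_s)\le(1-2\eta)^2d+\frac{2\log2}{\tau},\qquad\text{where } 1-2\eta=\Big\{\frac{\log(1+\tau)}{\tau}\Big\}^{1/2}<1 .
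\]
The square root of the left side is a 1-Lipschitz function of a standard normal vector. Gaussian concentration therefore gives $P\{\min_s\chi^2(V_s)\ge(1-\eta)^2d\}\le Ce^{-cd}$. The chi-square lower tail gives $P\{\chi^2(V_{\theta_0})\le(1-\eta)^2d\}\le e^{-cd}$. Finally, Lemma \ref{l2} gives $\pi\le P\{\chi^2(V_{\theta_0})\le\min_s\chi^2(V_s)\}$, and the result follows. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{t4}:}
Both parts use the following observation. Fix a genotype for which $\Delta$ is nonconstant in $x$. Suppose that $(\bm\phi+M_2\bm\psi)^T\bm\Delta$ does not depend on the trajectory. A mixed difference in the first two visits gives
\[
\{\psi(x)-\psi(x')\}\{\Delta(y)-\Delta(y')\}+\{\Delta(x)-\Delta(x')\}\{\psi(y)-\psi(y')\}=0 .
\]
Choose $y,y'$ with $\Delta(y)\ne\Delta(y')$. Taking $(x,x')=(y,y')$ gives $\psi(y)=\psi(y')$, and then general $(x,x')$ shows that $\psi$ is constant. Thus
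\begin{equation}\label{const}
\psi\quad\text{and}\quad\{\phi+(n-1)\psi\}\Delta\quad\text{are constant in }x .
\end{equation}

(a) Let $\theta\ne\theta_0$. If $\Delta_\theta$ is constant in $x$ for every genotype, it is a nonzero element of $\cT_\theta$, so $\theta$ is not a root. Otherwise, being affine in $G$, it is a nonconstant polynomial for at least two genotypes.

Suppose that $\phi,\psi\in\cT_\theta$ and that $(\bm\phi+M_2\bm\psi)^T\bm\Delta_\theta$ is a function of $G$ alone. By (\ref{const}), $\psi$ is constant in $x$ and $\phi=-(n-1)\psi$ for two genotypes, and hence for all three. These are exactly the two duplicated intercept equations. The other $2\dim\cT_\theta-2$ equations therefore define an affine function of the moment vector with surjective linear part.

Divide the remaining parameters into strata according to which links are constant. A stratum with $t\in\{0,1,2\}$ nonconstant links is a manifold of dimension $2+2(p-1)+tq$. On it, $\dim\cT_\theta=2+2q+t(p-1)$. The number of equations exceeds the dimension of the stratum by
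\[
(2-t)(2q-p+1)+t(q+p-1),
\]
which is positive when $p\le2q$. By the submersion theorem, the pairs consisting of a root in this stratum and a moment vector form a manifold of dimension less than $\dim\mathcal M$. Its projection to $\mathcal M$ has measure zero. Outside the union of these projections, Lemma \ref{l2}(iii) gives consistency.

(b) Here $p\ge2J+1\ge5$, so there is a unit vector $b$ orthogonal to both true loadings. Consider parameters with constant links $c_0,c_1$ and loadings $\beta_0,\beta_1$. The residual $\Delta=\mu^0-c_0-c_1G$ does not depend on the loadings, and the loading derivatives vanish. Such a parameter is a root if and only if $\Psi=(\Psi_c,\Psi_0,\Psi_1)$ vanishes, where
\[
\Psi_c=\big(EG_l\bm1^T\bm\Delta\big)_{l=0,1},\qquad
\Psi_l=\Big(EG_l\sum_{j,j'}B_t(\beta_l^TX_j)(M_a)_{jj'}\Delta(X_{j'},G)\Big)_{t\le J,\ a\le2}.
\]
Here $B_1,\dots,B_J$ are the nonconstant basis functions.

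Start with standard normal trajectories for all genotypes. Take $\beta_0=\beta_1=b$, and let $c_l$ be the mean of the $l$th true link. Then $E(\bm\Delta\mid G)=0$, and the variables $b^TX_j$ are independent of $(\bm\Delta,G)$. So $\Psi=0$.

At this point, the entries of $\Psi$ and of $\partial\Psi_l/\partial\beta_l$ are expectations of $\bm\phi^TM_a\bm\Delta$. The functions $\phi$ involved are
\[
G_l,\qquad G_lB_t(b^Tx),\qquad G_lB_t'(b^Tx)v^Tx\quad(v\text{ in a basis of }b^\perp),
\]
with only $a=1$ used for $G_l$. These functions are linearly independent. We claim that the integrands are linearly independent modulo functions of $G$.

To see this, apply (\ref{const}) to two genotypes for which $\Delta$ is nonconstant. The function $\Delta$ is continuous with mean zero, so it has a zero, and the constant product in (\ref{const}) is zero. Now $\Delta$ depends only on the component of $x$ in $b^\perp$, while $\phi+(n-1)\psi$ is affine in that component for fixed $b^Tx$. The latter function vanishes on the open set where $\Delta\ne0$, and therefore everywhere. As in (a), only the duplicated intercept equations remain, and these were omitted. This proves the claim.

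Multiply the three densities by $1+e(x,g)$, where $e$ is bounded and has conditional mean zero. The resulting change in our finite list of expectations is linear in $e$, and it is surjective by the claim. We can thus choose a small $e$ that keeps $\Psi=0$ and gives both $2J\times(p-1)$ matrices $\partial\Psi_l/\partial\beta_l$ rank $2J$. Call the resulting design $f^*$.

The map $\Psi_c$ does not depend on the loadings, and $\partial\Psi_c/\partial c=-n\Gamma$. Also $\Psi_l$ does not depend on $\beta_{1-l}$. So the derivative of $\Psi$ is surjective. On a suitable slice of dimension $4J+2$, the map $\Psi$ is a local diffeomorphism. By Brouwer's theorem, every continuous map uniformly close to it has a zero. The weighted distance in the theorem controls this uniform distance, so every design near $f^*$ has a false root $\theta_1$ with constant links. For $K=0$, small bounded perturbations of $f^*$ produce all nearby moment vectors, by the same surjectivity argument applied to monomials.

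Since $\pen(\theta_1)=0$, Lemma \ref{l2} gives $\pi\le P\{\chi^2(V_{\theta_0})\le\chi^2(\cA_{\theta_1})\}$ for every $\lambda_N\to0$. Moreover,
\[
\dim V_{\theta_0}=2(p+J)-2\ge6J>4J+2\ge\dim\cA_{\theta_1}.
\]
Choose a subspace $V'\subset V_{\theta_0}$ that differs from $\cA_{\theta_1}$ and has the same dimension. Then $\chi^2(V')\le\chi^2(V_{\theta_0})$, and Lemma \ref{l4} gives $\pi\le1/2$. \qed

\section*{References}
\begin{description}\small
\item Bai, Y., Fung, W. K. and Zhu, Z. Y. (2009). Penalized quadratic inference functions for single-index models with longitudinal data. \textit{J. Multivariate Anal.} 100, 152--161.
\item Cornea, O., Lupton, G., Oprea, J. and Tanr\'e, D. (2003). \textit{Lusternik--Schnirelmann Category}. American Mathematical Society.
\item Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \textit{Econometrica} 72, 1601--1615.
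\item Frieze, A. M. (1990). On the independence number of random graphs. \textit{Discrete Math.} 81, 171--175.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \textit{Econometrica} 50, 1029--1054.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.
\item Liu, X., Cui, Y. and Li, R. (2016). Partial linear varying multi-index coefficient model for integrative gene-environment interactions. \textit{Statist. Sinica} 26, 1037--1060.
\item Ma, S. and Song, P. X.-K. (2015). Varying index coefficient models. \textit{J. Amer. Statist. Assoc.} 110, 341--356.
\item M\"akel\"ainen, T., Schmidt, K. and Styan, G. P. H. (1981). On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. \textit{Ann. Statist.} 9, 758--767.
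\item Milnor, J. (1963). \textit{Morse Theory}. Princeton University Press.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \textit{Handbook of Econometrics} 4, 2111--2245.
\item Pilla, R. S. (2005). Inference under convex cone alternatives for correlated data. arXiv:math/0506522.
\item Pilla, R. S. and Loader, C. (2005). On large-sample estimation and testing via quadratic inference functions for correlated data. arXiv:math/0505360.
\item Qu, A. and Li, R. (2006). Quadratic inference functions for varying-coefficient models with longitudinal data. \textit{Biometrics} 62, 379--391.
\item Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. \textit{Biometrika} 87, 823--836.
\item Small, C. G., Wang, J. and Yang, Z. (2000). Eliminating multiple root problems in estimation. \textit{Statist. Sci.} 15, 313--341.
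\item van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\item Zhang, J., Liu, X., Wang, H. and Cui, Y. (2022). Functional varying index coefficient model for dynamic gene-environment interactions. arXiv:2208.12127.
\end{description}
\end{document}
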